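# THE NUMBER OF INTERMEDIATE POINTS NEEDED TO VERIFY QUADRATIC GROWTH AT A CORNER IN OPTIMAL CONTROL PROBLEMS WITH FINITELY MANY MODES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a process with one switching in an optimal control problem with $m$ control values, an affine initial condition and $k$ further endpoint constraints. The quadratic order conditions for an extended weak minimum only shift this switching. We ask how many switchings must be allowed near it so that quadratic growth on such variations implies quadratic growth on all measurable variations near it. The worst-case answer is $(1+o(1))\,m\min\{m,k\}$ as $\min\{m,k\}\to\infty$. The lower bound rests on an explicit bang-bang control that is uniquely determined by a few iterated integrals of order at most two. The same control shows that some elements of the free two-step nilpotent Lie semigroup of rank $m$ need $m^2-O(m^{3/2})$ factors, asymptotically twice the dimension.

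## 1. Introduction

Let $f_1,\dots,f_m$, $m\ge2$, be vector fields on $\mathbb R^n$, called modes. Writing $p=(x(-1),x(1))$, consider on $[-1,1]$ the following problem $F$:

$$
\begin{aligned}
&\dot x=f_u(x),\qquad u(t)\in\{1,\dots,m\},\qquad x(-1)\in\mathcal C,\\
&\eta_j(p)=0,\quad j=1,\dots,q,\qquad \varphi_i(p)\le0,\quad i=1,\dots,h,\\
&J=\varphi_0(p)\to\min .
\end{aligned}
$$

It belongs to the class studied by Dmitruk and Kaganovich [6], since the restriction on $u$ is the regular mixed constraint $(u-1)\cdots(u-m)=0$. The assumptions are:

A1) the fields $f_i$ and the functions $\varphi_i,\eta_j$ are of class $C^2$;

A2) $\mathcal C$ is an affine subspace of $\mathbb R^n$;

A3) a pair $w^0=(x^0,u^0)$ satisfying all the constraints is given, with $u^0=a$ for $t<0$ and $u^0=b\ne a$ for $t>0$.

**Definition 1.1.** Let $0<\varepsilon<1$. A solution $w=(x,u)$ of the control system, with $u$ measurable and $x(-1)\in\mathcal C$, is an *$\varepsilon$-variation* if $|x(-1)-x^0(-1)|\le\varepsilon$ and $u(t)=u^0(t)$ for $|t|>\varepsilon$.

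The quadratic order and the violation function are

$$
\gamma(w)=|x(-1)-x^0(-1)|^2+\gamma_0(u),\qquad \gamma_0(u)=\int_{\{u\ne u^0\}}|t|\,dt,
$$

$$
\sigma(w)=(\varphi_0(p)-\varphi_0(p^0))^++\sum_{i=1}^h\varphi_i^+(p)+\sum_{j=1}^q|\eta_j(p)|.
$$

**Definition 1.2.** *Condition $G_N$* holds if there are $c,\varepsilon>0$ such that $\sigma(w)\ge c\gamma(w)$ for all $\varepsilon$-variations with at most $N$ switchings. *Condition $G_\infty$* is the same without any restriction on the switchings.

If there is one switching, at the moment $t_1$, then $\gamma_0=t_1^2/2$. Thus $G_1$ is quadratic growth in the sense of the extended weak minimum, the property provided by [6, Theorem 5.1]. For $m=2$, the variations in $G_\infty$ are those of Osmolovskii's $\theta$-minimum [7], with which the extended weak minimum is compared in [6, Remark 2].

The natural way to strengthen the conclusion of [6] is to insert more intermediate points at the corner and to replicate the variables again, allowing the new subintervals to have zero length. With $N$ points this gives finitely many finite-dimensional problems, one for each sequence of modes, and $G_N$ is a growth condition for them. We want to know how far this procedure has to be carried.

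**Definition 1.3.** $N(m,k)$ is the least $N\ge1$ such that $G_N$ implies $G_\infty$ for all problems $F$ and pairs $w^0$ satisfying A1–A3, with $m$ modes, $h+q\le k$ and arbitrary $n$.

We prove (Theorem 5.2) that, with $\kappa=\min\{m,k\}$,

$$
m(\kappa-19\sqrt\kappa)\ \le\ N(m,k)\ \le\ m\min\{m,k+3\}+1 .
$$

A count of parameters suggests the sum of the numbers of modes and constraints. For $k\le m$ the true answer is asymptotically their product.

The upper bound (Section 2) is an application of Carathéodory's theorem. The main result is the lower bound, constructed in Sections 3–5. Section 6 applies the construction to two-step nilpotent systems.

## 2. Paths, words and the upper bound

A *path* in the letters $1,\dots,m$ is a Lipschitz curve $X(t)\in\mathbb R^m$ on a compact interval that starts at $0$ and has nondecreasing components. Paths with the same image are identified, so one can always assume $\sum\dot X_i=1$. Denote by $\mu$ the endpoint of the path and put

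$$
P_{ij}=\int X_i\,dX_j,\qquad\text{so that}\qquad P_{ij}+P_{ji}=\mu_i\mu_j .
$$

The equality $P_{ji}=0$ means that all the growth of $X_i$ precedes all the growth of $X_j$. Deleting some letters, i.e. components, gives a path in the remaining letters, with the same $\mu_i$ and $P_{ij}$ for those letters.

A control $u$ on an interval defines a path by $\dot X=e_u$. The *word* $i_1^{z_1}\cdots i_L^{z_L}$ is the path of the control that takes the values $i_1,\dots,i_L$ in succession, for the durations $z_1,\dots,z_L\ge0$. Its *length* is the number of arcs left after dropping zero durations and merging equal neighbours.

A *test* is a linear function of $(\mu,P)$. In particular, $\int\phi(X)\,dX_j$ is a test for every affine function $\phi$.

We use the following form of Carathéodory's theorem [11]. Given a finite positive measure and $s$ integrable functions on a measurable space, there is a positive combination of at most $s$ point masses that gives these functions the same integrals.

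Reducing one letter at a time, as in the next lemma, is a known device. Compare [5, Theorem 5.4] and, in a discrete setting, [12].

**Lemma 2.1.** *For any path and any $k$ tests, there is a word of length at most $m\min\{m,k+1\}$ with the same $\mu$ and the same values of the tests.*

*Proof.* For finite positive measures $\lambda_1,\dots,\lambda_m$ on $\mathbb R$, no two of which share an atom, put $\mu_i=\lambda_i(\mathbb R)$, $P_{ii}=\mu_i^2/2$, and $P_{ij}=(\lambda_i\otimes\lambda_j)\{t'<t\}$ for $i\ne j$.

Start with $\lambda_i=dX_i$. For $i=1,\dots,m$ in turn, replace $\lambda_i$ by an atomic measure of the same mass that avoids the atoms already placed. When the mass and the other measures are fixed, each test is a constant plus an integral against $\lambda_i$. Hence $k+1$ atoms suffice to preserve the mass and the tests. Alternatively, $m$ atoms suffice to preserve the mass and all $P_{ji}$ with $j\ne i$, and therefore the whole matrix $P$.

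Reading the atoms from left to right gives the required word. ∎

To an $\varepsilon$-variation we assign the pair $(\mu,P)$ of the restriction of $u$ to $[-\varepsilon,\varepsilon]$. Put $v=e_u$, $v^0=e_{u^0}$, $\bar v=v-v^0$, and

$$
E=\sum_{i\ne a}P_{ia}+\sum_{j\ne b}P_{bj},\qquad
\Gamma=E+\tfrac12(\mu_a-\varepsilon)^2+\tfrac12(\mu_b-\varepsilon)^2 .
$$

**Lemma 2.2.** *We have $\gamma_0\le\Gamma\le2\gamma_0$. This also holds for $\varepsilon=1$ and any control.*

*Proof.* Since $\sum X_i=t+\varepsilon$,

$$
\sum_{i\ne a}P_{ia}=\int_{-\varepsilon}^{\varepsilon}(t+\varepsilon)v_a\,dt-\tfrac12\mu_a^2=\int_{-\varepsilon}^{\varepsilon} t\bar v_a\,dt-\tfrac12(\mu_a-\varepsilon)^2 ,
$$

and $t\bar v_a=|t||\bar v_a|$. Reversing time gives the corresponding identity for $b$. Thus $\Gamma=\int|t|(|\bar v_a|+|\bar v_b|)\,dt$. The sum in parentheses is $0$ where $u=u^0$, and is $1$ or $2$ elsewhere. ∎

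In the rest of this section, the symbols $O$ and $o$ refer to $\varepsilon\to0$ and are uniform over $\varepsilon$-variations.

**Lemma 2.3.** *There are constant vectors $V_{ij}\in\mathbb R^n$ with the following property. If two $\varepsilon$-variations $w,\tilde w$ have the same $x(-1)$, $\mu$ and $E$, then $P-\tilde P=O(\gamma_0(u))$ and*

$$
x(1)-\tilde x(1)=\sum_{i,j}(P_{ij}-\tilde P_{ij})V_{ij}+o(\gamma_0(u)).
$$

*Proof.* Let $\Phi_t$ be the flow of the control $u^0$ from time $0$ to time $t$, and set $y(t)=\Phi_t^{-1}(x(t))$. Then

$$
\dot y=\sum_j\bar v_j\,g_j(t,y),\qquad g_j(t,y)=\Phi_t'(y)^{-1}f_j(\Phi_t(y)).
$$

Put $\hat x=x^0(0)$, $y_0=y(-1)$, $F_{ij}=f_j'(\hat x)f_i(\hat x)$ and $Y(t)=\int_{-\varepsilon}^t\bar v$. The measure $\delta$ of the set $\{u\ne u^0\}$ satisfies $\delta^2\le4\gamma_0$. For $|t|\le\varepsilon$ we have

$$
y(t)-y_0=\sum_iY_i(t)f_i(\hat x)+o(\delta).
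$$

Near $(0,\hat x)$, moreover, $\partial_yg_j=f_j'(\hat x)+o(1)$ and $\partial_tg_j=\sum_iv_i^0(F_{ij}-F_{ji})+o(1)$. Hence

$$
g_j(t,y(t))=f_j(y_0)+\sum_i\big(Y_iF_{ij}+tv_i^0(F_{ij}-F_{ji})\big)+o(|t|+\delta).
$$

Integration gives

$$
y(1)=y_0+\sum_jY_j(\varepsilon)f_j(y_0)+\sum_{i,j}C_{ij}F_{ij}+o(\gamma_0),\tag{1}
$$

where

$$
C_{ij}=\int_{-\varepsilon}^{\varepsilon}\big(Y_i\bar v_j+tv_i^0\bar v_j-tv_j^0\bar v_i\big)\,dt=O(\gamma_0).
$$

Now substitute $X=\varepsilon e_a+tv^0+Y$ into $P_{ij}$ and integrate the term $Y_iv^0_j$ by parts. If $P^0$ corresponds to $u^0$, the result is

$$
P_{ij}=P^0_{ij}+C_{ij}+\varepsilon\big((e_a)_iY_j(\varepsilon)+(e_b)_jY_i(\varepsilon)\big).
$$

The vector $Y(\varepsilon)$ is determined by $\mu$, so $P-\tilde P=C-\tilde C$. By Lemma 2.2, $\gamma_0(\tilde u)\le2\gamma_0(u)$. Subtract the expansions (1) for $w$ and $\tilde w$ and use $x(1)=\Phi_1(y(1))$. This proves the lemma with $V_{ij}=\Phi_1'(\hat x)F_{ij}$. ∎

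**Theorem 2.4.** $N(m,k)\le m\min\{m,k+3\}+1$.

*Proof.* Suppose that $G_N$ holds for this value of $N$, and let $w$ be an $\varepsilon$-variation with $\varepsilon$ small. Apply Lemma 2.1 to the test $E$ and to the tests $\sum P_{ij}\,\phi_{x(1)}(p^0)V_{ij}$, where $\phi$ runs over $\varphi_0,\dots,\varphi_h,\eta_1,\dots,\eta_q$. There are at most $k+2$ of these tests.

Place the resulting word on $[-\varepsilon,\varepsilon]$ and keep $x(-1)$. We get an $\varepsilon$-variation $\tilde w$ with at most $N$ switchings. Lemma 2.2 gives $\gamma(\tilde w)\ge\gamma(w)/2$, and Lemma 2.3 gives $\phi(p)-\phi(\tilde p)=o(\gamma(w))$ for each $\phi$. Therefore $\sigma(w)\ge(c/2-o(1))\gamma(w)$, which is $G_\infty$. ∎

## 3. A quadratic form in the switching times

For the lower bound we need long words that cannot be shortened.

**Definition 3.1.** A word $W^*$ is *determined by $k$ tests* if there are $k$ tests such that no other path has the same $\mu$ and the same values of these tests.

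We will impose tests one after another, always on paths with the same $\mu$ as $W^*$. To *impose* a test means to require that it take its value on $W^*$. A quantity that coincides with a fixed test on all paths satisfying the previous requirements may itself be imposed, and counts as one test.

Let a path in the letters $1,\dots,d$, $d\ge2$, be cut into consecutive pieces, called *cells* and labelled by an index $s$. Let $z_j(s)$ be the increment of $X_j$ in cell $s$. The cell is *sorted* if it is the word $1^{z_1(s)}\cdots d^{z_d(s)}$.

Write $(s',i)\prec(s,j)$ if cell $s'$ comes earlier than cell $s$, or if $s'=s$ and $i<j$. For any real array $z$ define

$$
\chi_j(s;z)=\sum_{(s',i)\prec(s,j)}(j-i)\,z_i(s'),\qquad Q(z)=\sum_{s,j}z_j(s)\,\chi_j(s;z).
$$

This is a case of the Agrachev–Gamkrelidze form for bang-bang controls [2].

Fix a word $W^*$ with sorted cells and array $z^*$. For a path cut into cells with the same labels, put

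$$
S_j=\sum_{i=1}^d(j-i)P_{ij},\qquad R_j=\sum_sz_j(s)\chi_j(s;z^*),\qquad S=\sum_jS_j,\qquad R=\sum_jR_j .
$$

For an array $\bar z$ of variations of the durations, the shifts of the switching times are

$$
\bar t_l(s)=\sum_{(s',i)\preceq(s,l)}\bar z_i(s').
$$

If $s^+$ is the cell following $s$, the definitions give directly

$$
\chi_{l+1}(s;\bar z)-\chi_l(s;\bar z)=\bar t_l(s),\qquad
\chi_1(s^+;\bar z)-\chi_d(s;\bar z)=-(d-1)\,\bar t_d(s).\tag{2}
$$

**Lemma 3.2.** *a) We have $S_j=\sum_sz_j(s)\chi_j(s;z)-D_j$, where $D_j\ge0$. All the $D_j$ vanish if and only if all the cells are sorted.*

*b) If $\sum_s\bar z_j(s)=0$ for every $j$, then*

$$
Q(\bar z)=(d-1)\sum_s\bar t_d(s)^2-\sum_s\sum_{l<d}\bar t_l(s)^2.\tag{3}
$$

*c) If the path has the same $\mu$, $S$ and $R$ as $W^*$, then $\sum_jD_j=Q(z-z^*)$.*

*Proof.* a) For $i<j$, compute $P_{ji}$ for each cell regarded as a separate path, and denote the sum over the cells by $\iota_{ij}=\iota_{ji}\ge0$. Then

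$$
P_{ij}=\sum_{(s',i)\prec(s,j)}z_i(s')z_j(s)-\iota_{ij},\qquad
P_{ji}=\sum_{(s',j)\prec(s,i)}z_j(s')z_i(s)+\iota_{ij},
$$

where the sums are over $s',s$. So $D_j=\sum_{i\ne j}|i-j|\,\iota_{ij}$. All the $\iota_{ij}$ vanish exactly when the cells are sorted.

b) Enumerate the pairs $(s,j)$ in the order $\prec$ by an index $\nu$, and let $j_\nu$ be the letter of the $\nu$-th pair. Write $j_\nu-j_{\nu'}$ as a sum of consecutive differences. Since $\sum\bar z_\nu=0$,

$$
Q(\bar z)=\sum_{\nu'<\nu}(j_\nu-j_{\nu'})\bar z_{\nu'}\bar z_\nu=-\sum_\nu(j_{\nu+1}-j_\nu)\,\bar t_\nu^{\,2}.
$$

The difference $j_{\nu+1}-j_\nu$ equals $1$ inside a cell and $1-d$ between cells. The last $\bar t_\nu$ is zero. This gives (3).

c) Put $\bar z=z-z^*$. The expansion of $Q(z^*+\bar z)$ has two cross terms. One is $\sum\bar z_j(s)\chi_j(s;z^*)$, which vanishes because $R$ is unchanged. The other differs from it by

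$$
\sum_{\nu,\nu'}(j_\nu-j_{\nu'})z^*_{\nu'}\bar z_\nu ,
$$

which vanishes because $\sum\bar z_\nu=\sum j_\nu\bar z_\nu=0$. Hence $S=Q(z^*)+Q(\bar z)-\sum D_j$. On $W^*$ we have $S=Q(z^*)$, and the claim follows. ∎

By (3), the form $Q$ is negative definite once the ends of the cells are fixed. This reflects the classical fact that $\sum|i-j|z_iz_j$ is negative definite on the hyperplane $\sum z_i=0$. The ends can be fixed by additional letters, which we call *markers*.

**Lemma 3.3.** *Let $r\ge2$, let $U_1,\dots,U_r$ be sorted words in the letters $1,\dots,d$, and let $M_c,M_c'$, $1\le c<r$, be new letters taken with unit duration. Then the word*

$$
U_1\,M_1M_1'\,U_2\cdots M_{r-1}M'_{r-1}\,U_r
$$

*is determined by $r+3$ tests.*

*Proof.* First impose the sum of $P_{ji}$ over all pairs of markers such that $i$ precedes $j$ in the word. Its value is zero, so the markers of a competing path come in the prescribed order.

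Next put $X_\Sigma=X_1+\dots+X_d$ and impose

$$
\sum_c\Big(\int X_\Sigma\,dX_{M_c'}-\int X_\Sigma\,dX_{M_c}\Big)=0 .
$$

Each term is nonnegative, because $X_\Sigma$ is nondecreasing, $M_c$ precedes $M_c'$, and both have unit mass. So each term vanishes. Hence $X_\Sigma$ is constant from the beginning of $M_c$ to the end of $M_c'$.

The markers therefore cut the rest of the path into $r$ cells, and $P_{iM_c}=z_i(1)+\dots+z_i(c)$. Every linear function of $z$ is now a test. Impose $S$, $R$ and the $r-1$ quantities $\int X_\Sigma\,dX_{M_c}$. Then $\bar t_d(c)=0$ for all $c$, and Lemma 3.2 gives

$$
0\le\sum_jD_j=-\sum_c\sum_{l<d}\bar t_l(c)^2 .
$$

Thus $z=z^*$ and all the cells are sorted. We have used $2+2+(r-1)$ tests. ∎

## 4. A long word determined by few tests

Lemma 3.3 spends two letters on each cell, so with $m$ letters it gives lengths only up to about $m^2/8$. To reach $m^2$, we let the letters serve as their own markers. Each cell will contain one very long arc, with a different letter in each cell. A small auxiliary alphabet will keep the cells apart.

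Fix integers $r\ge2$, $d\ge r^2$ and a number $K>0$. The letters $1,\dots,d$ are called *main*. There will be $r^2$ cells, labelled

$$
s=(\alpha-1)r+c,\qquad 1\le\alpha,c\le r .
$$

Let $I_\alpha=\{(\alpha-1)r+1,\dots,\alpha r\}$. For $s\in I_\alpha$, let $T_s$ be the sorted word in the main letters with durations

$$
z^*_j(s)=\begin{cases}K,&j=s,\\0,&j\in I_\alpha\setminus\{s\},\\1,&j\notin I_\alpha.\end{cases}
$$

Take $6r$ new letters $A_{\alpha\beta},B_{\alpha\beta}$, where $1\le\alpha\le r$ and $\beta=0,1,2$, and take $2(r-1)$ markers of unit duration. Define

$$
\begin{aligned}
W_s&=A_{\alpha2}^{s^2}\,A_{\alpha1}^{s}\,A_{\alpha0}^{1}\;T_s\;B_{\alpha0}^{1}\,B_{\alpha1}^{s}\,B_{\alpha2}^{s^2}\qquad(s\in I_\alpha),\\
U_c&=W_{(r-1)r+c}\cdots W_{r+c}\,W_c ,\\
W^*&=U_1\,M_1M_1'\,U_2\cdots M_{r-1}M_{r-1}'\,U_r .
\end{aligned}\tag{4}
$$

Thus a cell $s>r$ is followed by the cell $s-r$, while a cell $s\le r$ is the last one in $U_s$. We apply the notation of Section 3 to the main letters, with this order of cells. The functions $Q$ and $\chi_j(s;\cdot)$ do not depend on $K$.

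**Lemma 4.1.** *There is a constant $C_0=C_0(r,d)$ with the following property. Let $\sum_s\bar z_j(s)=0$ for all $j$, let $\bar t_d(s)=0$ for all $s\le r$, and let $Q(\bar z)\ge0$. Then*

$$
|\bar z|\le C_0\max_{s}|\chi_s(s;\bar z)|.
$$

*Proof.* The assumptions define a closed cone. By compactness of its unit sphere, it suffices to show that $\bar z=0$ if all $\chi_s(s;\bar z)$ vanish.

Let $s>r$. Sum the relations (2) from the letter $s$ in cell $s$ to the letter $s-r$ in cell $s-r$. This gives

$$
(d-1)\,\bar t_d(s)=\sum_{l=s}^{d-1}\bar t_l(s)+\sum_{l=1}^{s-r-1}\bar t_l(s-r).\tag{5}
$$

The right side has $d-1-r$ terms. A given $\bar t_l(s)$ with $l<d$ occurs in at most one of the equations (5): in the equation for $s$ if $l\ge s$, and in that for $s+r$ if $l<s$. The Cauchy–Schwarz inequality therefore yields

$$
(d-1)\sum_s\bar t_d(s)^2\le\frac{d-1-r}{d-1}\sum_s\sum_{l<d}\bar t_l(s)^2 .
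$$

By (3),

$$
0\le Q(\bar z)\le-\frac r{d-1}\sum_s\sum_{l<d}\bar t_l(s)^2 .
$$

So $\bar t_l(s)=0$ for $l<d$, and then also for $l=d$. Hence $\bar z=0$. ∎

**Theorem 4.2.** *If $K$ is sufficiently large in terms of $r$ and $d$, the word (4) is determined by $r^2+2r+7$ tests. It uses $d+8r-2$ letters and has length $r^2(d-r+7)+2r-2$.*

*Proof.* Each $W_s$ has $d-r+1$ main arcs and six others, which gives the length. We now impose the tests on an arbitrary path with the same $\mu$.

**a) The auxiliary letters.** Delete the main letters from $W^*$. Every $U_c$ then lists the $6r$ letters $A_{\alpha\beta},B_{\alpha\beta}$ once each, in an order independent of $c$. Number them in this order and apply Lemma 3.3. After $r+3$ tests, the path coincides with $W^*$ when the main letters are deleted from both.

**b) The cells.** Put $\zeta_{\alpha\beta}=X_{A_{\alpha\beta}}-X_{B_{\alpha\beta}}$. By a), $\sum_\alpha\zeta_{\alpha0}\le1$ along the path. Equality holds only at the $r^2$ places between an arc $A_{\alpha0}$ and the following arc $B_{\alpha0}$. Impose

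$$
\int\Big(1-\sum_\alpha\zeta_{\alpha0}\Big)\,d(X_1+\dots+X_d)=0 .
$$

The main letters can now grow only at these places. So the path is obtained from (4) by replacing each $T_s$ with some path in the main letters. Denote its increments by $z_j(s)$, and put $\bar z=z-z^*$.

In cell $s$, the function $\zeta_{\alpha\beta}$ equals $s^\beta$ if $s\in I_\alpha$, and $0$ otherwise. The integrals $\int\zeta_{\alpha\beta}\,dX_j$ thus show that

$$
\sum_{s\in I_\alpha}\pi(s)z_j(s)\quad\text{is a test for all }j,\alpha\text{ and all polynomials }\pi\text{ of degree}\le2.\tag{6}
$$

Impose two more tests:

$$
\sum_\alpha\sum_{j,s\in I_\alpha}(s-j)^2z_j(s)=0,\qquad
\sum_\alpha\sum_{j\notin I_\alpha}\sum_{s\in I_\alpha}z_j(s)=r^2(d-r).
$$

The first gives $z_j(s)=0$ for distinct $j,s$ in the same $I_\alpha$. The second bounds all the other $z_j(s)$ with $j\ne s$. Also $\bar z_j(j)=-\sum_{s\ne j}\bar z_j(s)$ for $j\le r^2$. Consequently

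$$
0\le z_j(s)\le C\quad(j\ne s),\qquad|\bar z|\le C.\tag{7}
$$

Here and below, $C$ denotes constants that depend on $r$ and $d$ but not on $K$.

**c) Each $R_j$ is a test.** It is enough to consider the part of the sum $R_j$ with $s\in I_\alpha$, for each $\alpha$.

If $j\in I_\alpha$, then by b) this part equals $\chi_j(j;z^*)\sum_{s\in I_\alpha}z_j(s)$, and (6) applies.

Let $j\notin I_\alpha$. By (6), it suffices to show that $\chi_j(s;z^*)$, where $s=(\alpha-1)r+c$, is a polynomial of degree at most 2 in $c$. An earlier cell $s'=(\alpha'-1)r+c'$ contributes

$$
K(j-s')+\sum_{i\notin I_{\alpha'}}(j-i),
$$

which is affine in $c'$ for fixed $\alpha'$. The earlier cells are those with $c'<c$, and those with $c'=c$ and $\alpha'>\alpha$. Their total contribution therefore has degree at most 2 in $c$. The cell $s$ itself contributes

$$
K(j-s)^++\sum_{i<j,\ i\notin I_\alpha}(j-i).
$$

This is affine in $c$, because $j$ lies on one side of the interval $I_\alpha$.

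**d) The remaining tests.** Impose $S$, $R$, the $r-1$ quantities $\int(X_1+\dots+X_d)\,dX_{M_c}$, and the $r^2$ quantities $S_j-R_j$ with $j\le r^2$. The total number of tests is

$$
(r+3)+3+2+(r-1)+r^2=r^2+2r+7 .
$$

The marker tests, together with the prescribed $\mu$, give $\bar t_d(s)=0$ for $s\le r$. By Lemma 3.2 c) and (7),

$$
0\le D_j\le Q(\bar z)\le C|\bar z|.\tag{8}
$$

By Lemma 3.2 a),

$$
S_j-R_j=\sum_sz_j(s)\chi_j(s;\bar z)-D_j .
$$

This vanishes on $W^*$, and hence on our path if $j\le r^2$. Separating the long arc $z_j(j)=K+\bar z_j(j)$, we obtain

$$
K\chi_j(j;\bar z)=D_j-\bar z_j(j)\chi_j(j;\bar z)-\sum_{s\ne j}z_j(s)\chi_j(s;\bar z).
$$

By (7) and (8), the right side is at most $C|\bar z|$ in absolute value. Lemma 4.1 now gives $|\bar z|\le C_0CK^{-1}|\bar z|$. For $K>C_0C$ it follows that $\bar z=0$. Then all $D_j=0$ by (8), so the cells are sorted and the path is $W^*$. ∎

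**Corollary 4.3.** *Let $\kappa=\min\{m,k\}>361$. There is a word in $m-2$ letters that is determined by $k-1$ tests and has length at least $m(\kappa-19\sqrt\kappa)$.*

*Proof.* Take $r=\lfloor\sqrt\kappa\rfloor-4$ and $d=m-8r$. Since $r^2+8r+16\le\kappa$, we have $d\ge r^2$ and $r^2+2r+7\le k-1$. The length is at least

$$
r^2(m-9r)\ge(\kappa-10\sqrt\kappa)(m-9\sqrt\kappa)\ge m(\kappa-19\sqrt\kappa).\qquad∎
$$

## 5. The number of intermediate points in problem $F$

We now place such a word at a corner. Let $W^*$ be a word of length $L\ge2$ in the letters $1,\dots,m-2$, determined by tests $\ell_1,\dots,\ell_{k-1}$, where $k\ge2$. Since $\mu$ is prescribed, the tests may be taken linear in $P$ alone. After rescaling, we may also assume that $W^*$ has total duration 1. Denote its data by $(\mu^*,P^*)$, and set $a=m-1$, $b=m$.

The state is $x=(X,Z_0,\dots,Z_{k-1},\xi)\in\mathbb R^{m+k+1}$, with $\mathcal C=\{X=0,\ Z=0\}$ and

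$$
\dot X=e_u,\qquad\dot Z_j=\sum_ic^j_{iu}X_i,\qquad\dot\xi=0 .
$$

Thus $X(1)=\mu$ and $Z_j(1)=\sum c^j_{il}P_{il}$, where $(\mu,P)$ now refers to the whole interval $[-1,1]$. Choose the coefficients so that $Z_0(1)=E$ and $Z_j(1)=\ell_j(P)$ for $j\ge1$.

Put $\mu'=(\mu_1,\dots,\mu_{m-2})$, $\rho=\mu_1+\dots+\mu_{m-2}$, and

$$
\omega_j=Z_j(1)-\rho^2\ell_j(P^*)\quad(1\le j<k),\qquad\omega_k=-\sum_{j<k}\omega_j,\qquad\omega=\max_j\omega_j .
$$

Then $\omega\ge0$, with equality only if all the $\omega_j$ vanish.

The words in the letters $1,\dots,m-2$ with duration 1 and length less than $L$ are parametrized by finitely many compact simplices. On these simplices the continuous function $\omega+|\mu'-\mu^*|^2$ has no zeros, because $W^*$ is determined by the tests. By homogeneity, there is $\delta>0$ such that

$$
\omega+|\mu'-\rho\mu^*|^2\ge2\delta\rho^2\tag{9}
$$

for every piecewise constant control with fewer than $L$ arcs in the modes $1,\dots,m-2$.

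With $\xi=\xi(1)$, the constraints and the cost are

$$
\begin{aligned}
&\omega_j-\xi\le0,\qquad j=1,\dots,k,\\
&J=\xi+Z_0(1)+(\mu_a-1)^2+|\mu'-\rho\mu^*|^2-\delta\rho^2\to\min .
\end{aligned}\tag{10}
$$

The vector fields are affine, and the endpoint functions are polynomials of degree at most two. The reference process has $\xi=0$ and $J=0$.

As usual, a collection of multipliers is a nonzero vector $(\alpha_0,\dots,\alpha_k)\ge0$ together with a solution of $-\dot\psi=\psi f'_{u^0}$ such that $\psi(-1)\perp\mathcal C$ and $\psi(1)=-l_{x(1)}(p^0)$. Here $l=\alpha_0J+\sum\alpha_j(\omega_j-\xi)$. Put $H(t,i)=\psi(t)f_i(x^0(t))$.

**Theorem 5.1.** *In problem (10):*

*a) condition $G_L$ holds;*

*b) for every $\varepsilon$ there is an $\varepsilon$-variation with $L+1$ switchings that satisfies all the constraints and has $J<0$;*

*c) multipliers exist, every collection has $\alpha_0>0$, and under the normalization $\alpha_0=1$,*

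$$
H(t,u^0(t))-H(t,i)\ge|t|\qquad\text{for all } t\neq0,\ i\ne u^0(t).
$$

*Proof.* a) Take $\varepsilon=1/2$. A variation with at most $L$ switchings begins with $a$ and ends with $b$. It therefore has at most $L-1$ arcs in the other modes. By (9),

$$
\sigma\ge J+(\omega-\xi)\ge E+(\mu_a-1)^2+\delta\rho^2 .
$$

Since $\mu_b-1=-(\mu_a-1)-\rho$, Lemma 2.2 with $\varepsilon=1$ gives $\sigma\ge c\gamma_0$ for some $c>0$. Further, $-\xi\le\omega-\xi\le\sigma$ and $\xi\le J+\delta\rho^2\le2\sigma$. Hence $\xi^2\le|\xi|\le2\sigma$, and $G_L$ follows.

b) Take $\xi=0$ and $0<\rho\le\varepsilon$. Use the mode $a$ on $[-1,0]$, the word $W^*$ contracted to $[0,\rho]$, and the mode $b$ on $[\rho,1]$. Then $E=0$, $\mu_a=1$, $\mu'=\rho\mu^*$ and all $\omega_j=0$. So the constraints hold and $J=-\delta\rho^2$.

c) The component $\psi_\xi$ is constant. The transversality conditions therefore reduce to $\alpha_0=\sum_{j\ge1}\alpha_j$, which proves the first two claims. For $\alpha_0=1$, the differential of $l$ at $p^0$ is

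$$
dZ_0+\sum_{j=1}^{k-1}(\alpha_j-\alpha_k)\,dZ_j .
$$

A needle variation with value $i$ and width $\tau$ at the moment $t$ changes $l$ by $\tau\big(H(t,u^0(t))-H(t,i)\big)+o(\tau)$. For this variation $Z_j(1)=O(\tau^2)$ when $j\ge1$, since the tests $\ell_j$ do not involve $a$ or $b$. By Lemma 2.2, $Z_0(1)\ge\tau|t|+O(\tau^2)$. The inequality follows. ∎

**Theorem 5.2 (Number of intermediate points).** *For all $m\ge2$ and $k\ge1$, with $\kappa=\min\{m,k\}$,*

$$
m(\kappa-19\sqrt\kappa)\le N(m,k)\le m\min\{m,k+3\}+1 .
$$

*In particular, $N(m,k)=m\kappa\,(1+O(\kappa^{-1/2}))$.*

*Proof.* The upper bound is Theorem 2.4. The lower bound is trivial for $\kappa\le361$. Otherwise apply Theorem 5.1 to the word of Corollary 4.3. Then $G_L$ holds and $G_\infty$ fails, so $N(m,k)>L$. ∎

**Remark 1.** For small $k$, Lemma 3.3 with $r=k-4$ and positive durations gives more. By Theorem 5.1,

$$
N(m,k)>(k-4)(m-2k+8)\qquad\text{for } k\ge6,\ m\ge2k-6 .
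$$

Hence $N(m,k)=mk+O(m)$ uniformly for $k\le\sqrt m$. We do not know the true order of $m^2-N(m,m)$.

**Remark 2.** For simple switchings of a bang-bang control, strict regularity conditions and positivity of the second variation in the existing switching times imply strong optimality [4, 8]. See [3] for piecewise regular extremals. For one double switching, Poggiolini and Spadini [10] need one additional arc, taken in either of two ways.

In problem (10), the subproblem with one switching at $t_1$ is simply $\xi+t_1^2\to\min$, $\xi\ge0$. Every multiplier is normal and satisfies the strict maximum condition with a linear margin. Nevertheless, no variation with at most $L$ switchings reveals that the process is not optimal.

The example has a $(k-1)$-dimensional set of normalized multipliers, as the conditions of [6] allow, and all $m$ modes maximize $H$ at the corner. Theorem 5.2 is thus a worst-case statement, and makes no claim about generic problems.

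**Remark 3.** The lower bound holds in any class of problems that contains the problems $F$, in particular in the class of [6]. The upper bound is proved here only for a finite control set and for variations concentrated at one corner.

## 6. Examples

**The free two-step nilpotent Lie semigroup.** Let $\xi_1,\dots,\xi_m$ generate the free two-step nilpotent Lie algebra, which has dimension $m(m+1)/2$. In the corresponding simply connected group, consider the semigroup of all products of the elements $\exp(t\xi_i)$, $t\ge0$.

Abels and Vinberg [1] described this semigroup for $m=3$ and related it to inequalities between independent random variables. Podobryaev [9] recovered the description by bounding the number of switchings of optimal controls, again for $m=3$.

Let $L(m)$ be the least number of factors that suffices for every element. Counting parameters gives $L(m)\ge m(m+1)/2$, and we know of no better earlier bound.

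**Corollary 6.1.** $m^2-19m^{3/2}\le L(m)\le m^2$.

*Proof.* By the Campbell–Hausdorff formula, a word represents the element

$$
\exp\Big(\sum_i\mu_i\xi_i+\tfrac12\sum_{i<j}(P_{ij}-P_{ji})[\xi_i,\xi_j]\Big).
$$

So two words represent the same element exactly when they have the same $(\mu,P)$. The upper bound is Lemma 2.1, with all entries of $P$ as tests. The lower bound is trivial for $m\le361$. Otherwise it follows from Corollary 4.3 with $k=m$, since a word determined by tests remains so when unused letters are added. ∎

**A time-optimal problem.** In $\mathbb R^n$, $n=m+k$, consider a system

$$
\dot X=v\in\mathbb R^m,\qquad\dot Z_j=\sum_{i,l}c^j_{il}X_iv_l,\quad j=1,\dots,k,\qquad\sum_i|v_i|\le1.\tag{11}
$$

The task is to reach a given point from the origin in minimal time. Stoll showed that in a two-step nilpotent Lie group the number of arcs of shortest words can be bounded [13], and that this fails in step three [14]. For the systems (11), we find the asymptotically best bound in terms of the dimension.

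**Corollary 6.2.** *Every point reachable in a system (11) is reached by a time-optimal control with values $\pm e_i$ and at most $(n+2)^2/4$ arcs. For all large $n$, there are a system (11) in $\mathbb R^n$ and a point whose time-optimal control is unique, is bang-bang, and has at least $n^2/4-O(n^{3/2})$ arcs.*

*Proof.* A time-optimal control exists by Filippov's theorem. Regard $|v_i|\,dt$ as a measure on $\mathbb R\times\{\pm1\}$, the second coordinate being the sign of $v_i$. Repeat the proof of Lemma 2.1, preserving $\int|v_i|\,dt$, $\int v_i\,dt$ and the $k$ final values $Z_j$. The terms with $i=l$ depend only on $\int v_i\,dt$. The resulting control takes no more time and has at most $m(k+2)\le(n+2)^2/4$ arcs.

For the second claim, take $m=\lceil n/2\rceil$ and $k=\lfloor n/2\rfloor$. Let $W^*$ be the word of Corollary 4.3, regarded as a word in $m$ letters. Choose the $c^j_{il}$ so that the final values $Z_j$ include its tests, and take its endpoint as the target. A control that reaches the target in time $T$ satisfies

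$$
T\ge\int_0^T\sum_i|v_i|\,dt\ge\sum_i\mu^*_i .
$$

The word $W^*$ attains equality. Equality forces $v\ge0$ and $\sum v_i=1$ almost everywhere. Then $X$ is a path with the same $\mu$ and the same tests as $W^*$, so it coincides with $W^*$. Its length is at least $m(k-19\sqrt k)=n^2/4-O(n^{3/2})$. ∎

## REFERENCES

[1] H. Abels and E. B. Vinberg, *On free two-step nilpotent Lie semigroups and inequalities between random variables*, J. Lie Theory, 29 (2019), 79–87.

[2] A. A. Agrachev and R. V. Gamkrelidze, *Symplectic geometry for optimal control*, in "Nonlinear Controllability and Optimal Control," Dekker, New York, 1990, 263–277.

[3] A. A. Agrachev and M. Motta, *Second order optimality conditions for piecewise regular extremals in optimal control*, arXiv:2607.10434.

[4] A. A. Agrachev, G. Stefani and P. Zezza, *Strong optimality for a bang-bang trajectory*, SIAM J. Control Optim., 41 (2002), 991–1014.

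[5] E. Babson, M. Duchin, A. Iseli, P. Poggi-Corradini, D. Thurston and J. Tucker-Foltz, *Models of random spanning trees*, Random Structures and Algorithms, 68 (2026), no. 3.

[6] A. V. Dmitruk and A. M. Kaganovich, *Quadratic order conditions for an extended weak minimum in optimal control problems with intermediate and mixed constraints*, Discrete Contin. Dyn. Syst., 29 (2011), 523–545.

[7] A. A. Milyutin and N. P. Osmolovskii, "Calculus of Variations and Optimal Control," American Math. Society, Providence, 1998.

[8] N. P. Osmolovskii and H. Maurer, "Applications to Regular and Bang-Bang Control," SIAM, Philadelphia, 2012.

[9] A. V. Podobryaev, *Attainable set for rank 3 step 2 free Carnot group with positive controls*, arXiv:2203.02267.

[10] L. Poggiolini and M. Spadini, *Bang-bang trajectories with a double switching time: sufficient strong local optimality conditions*, arXiv:1010.1149.

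[11] H. Richter, *Parameterfreie Abschätzung und Realisierung von Erwartungswerten*, Blätter der Deutschen Gesellschaft für Versicherungsmathematik, 3 (1957), 147–162.

[12] D. Shafrir, *Bounded generation of submonoids of Heisenberg groups*, arXiv:2405.05939.

[13] M. Stoll, *On the asymptotics of the growth of 2-step nilpotent groups*, J. London Math. Soc. (2), 58 (1998), 38–48.

[14] M. Stoll, *Coarse length can be unbounded in 3-step nilpotent Lie groups*, arXiv:2507.10408.
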